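# Optimal Agnostic Learning of Generative Models under a Sampling Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model is often used as a proposal: $N$ responses are drawn and one is kept. Its quality then depends on how much of the data distribution it covers within a factor $N$. If the model class is misspecified and its best member needs a budget $K$, existing guarantees require $N\gg K^2$. We first determine the minimax risk of this problem for large finite classes, leading constant included. It is an explicit function of the two budgets, the approximation error, and the ratio $(\log m)/n$ for $m$ models and $n$ examples. A budget linear in $K$ is necessary and sufficient, and an error of about $(K-1)/(4N)$ remains even with unlimited data. Second, we show that a mixture computed in one pass is optimal up to a factor $K/(K-1)$, whereas every rule that selects a single model needs a quadratic budget.

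## 1 INTRODUCTION

Rejection sampling and best-of-$N$ improve a generative model $Q$ by filtering its outputs. No filter can raise the probability of a response by more than the sampling budget $N$. The relevant training goal is therefore *coverage*: the inequality $p\le Nq$ should hold on most of the data distribution $P$ (Huang et al., 2025; Chen et al., 2025).

Coverage is hard to optimize because the learner sees examples from $P$ but never the values of $p$. Suppose that one of $m$ candidate models covers $P$ with budget $K$, although none equals $P$. Chen et al. (2025) give a tournament whose winner misses a mass $O(K^2/N+(\log m)/n)$ at budget $N$. To our knowledge this is the best available guarantee, and it is vacuous unless $N\gg K^2$. Aiyer et al. (2026) show that two models cannot be reliably ranked by coverage at a common budget. These results leave the range between $K$ and $K^2$ open.

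**Question 1.** *What is the smallest error achievable at budget $N$ when some candidate is accurate at budget $K$?*

An optimal learner could output an arbitrary distribution, while in practice one deploys a single model or an ensemble.

**Question 2.** *Can the optimum be approached by mixing the candidates, and how many must be kept?*

Our contributions are the following:

- Theorem 3.1 gives an explicit upper bound on the minimax risk for all parameter values. It is tight up to a factor $1-\gamma$, for any $\gamma>0$, once $m$ is polynomially large in $nN$.
- Theorem 4.1 shows that a mixture computed in $O(nm)$ operations is within a factor $K/(K-1)$ of this bound. It replaces $K^2/N$ by $K/N$.
- Theorem 4.2 determines the optimal budget dependence for mixtures of $k$ models. The quadratic budget is unavoidable for $k=1$.

**Notation:** The prompt space $\mathcal X$ and the response space $\mathcal Y$ are finite, and no bound depends on their sizes. A model $Q$ has conditional probabilities $q(y|x)$, also written $q(z)$ for $z=(x,y)$. Prompts have law $\mu$, and $P(A)$ is the probability of $A\subseteq\mathcal X\times\mathcal Y$ under $\mu$ and $P$. Logarithms are natural, and
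$$\mathrm{kl}(a\|\lambda)=a\log\frac a\lambda+(1-a)\log\frac{1-a}{1-\lambda}.$$

## 2 BACKGROUND

### 2.1 The loss under a sampling budget

For $N\ge1$, define the hockey-stick divergence and the coverage profile by
$$\mathcal E_N(Q)=\mathbb E_{x\sim\mu}\sum_y\big(p(y|x)-Nq(y|x)\big)_+,\qquad \mathrm{Cov}_N(Q)=P(p>Nq).$$
They satisfy $\frac12\mathrm{Cov}_{2N}\le\mathcal E_N\le\mathrm{Cov}_N$.

Rejection sampling from $Q$ with at most $N$ expected draws reaches exactly the laws $\widetilde P\le NQ$ (Verine et al., 2024). Any such law with $\widetilde p\ge\min(p,Nq)$ is closest to $P$ in total variation. Hence $\mathcal E_N(Q)$ is the error left by the best possible rejection rule (see also Block and Polyanskiy, 2023).

The same quantity controls best-of-$N$ when the reward is revealed after training. The best of $N'$ draws is at least as good as any draw that a rejection rule accepts. For every reward in $[0,1]$, its expected reward is thus at least that of $P$ minus $\mathcal E_N(Q)+e^{-N'/N}$. Conversely, for the reward $\mathbf 1\{p>Nq\}$, every choice among $N$ draws falls short of $P$ by at least $\mathcal E_N(Q)$.

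### 2.2 Agnostic learning

A learner knows $Q_1,\dots,Q_m$, receives $n$ independent examples $Z_t=(X_t,Y_t)$ from an unknown $(\mu,P)$, and returns a model $\widehat Q$. It may be randomized. For $K,N\ge1$, $\varepsilon\in[0,1)$ and $m\ge2$, the minimax risk is
$$\mathcal R=\sup_{\mathcal X,\mathcal Y,\,Q_1,\dots,Q_m}\ \inf_{\widehat Q}\ \sup_{(\mu,P):\ \min_i\mathcal E_K(Q_i)\le\varepsilon}\ \mathbb E\,\mathcal E_N(\widehat Q).$$
We call the pairs in the last supremum *admissible*. Throughout, $\rho=(\log m)/n$.

**Learning for coverage:** In our parametrization, the tournament of Chen et al. (2025) satisfies, with probability $1-\delta$,
$$\mathrm{Cov}_N(\widehat Q)\lesssim\min_i\mathrm{Cov}_K(Q_i)+\frac{K^2}N+\frac{\log(m/\delta)}n.\tag{1}$$
They obtain stronger bounds when $P$ belongs to the class or is close to a member from both sides. We assume only one-sided coverage.

**Related estimation problems:** For $K=N=1$, the problem is hypothesis selection in total variation. Its optimal approximation factor is $2$ (Bousquet et al., 2019), and sample-optimal algorithms are known (Kale et al., 2026; Aamand et al., 2026). Aggregation in Kullback–Leibler divergence (Yang and Barron, 1999) applies when $\varepsilon=0$, but it only yields $\mathbb E\,\mathrm{Cov}_N\le(1+\log K+\rho)/\log N$.

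**Techniques we build on:** Our upper bound starts from the mutual-information analysis of Bayes prediction (Haussler and Opper, 1997). Our lower bound combines hidden random supports (Chan et al., 2014; Bousquet et al., 2019) with the likelihood truncation used in channel resolvability (Han and Verdú, 1993). The update in Algorithm 1 is Soft-Bayes (Orseau et al., 2017). Its guarantee here is a finite-sample relative of the competitive optimality of log-optimal portfolios (Bell and Cover, 1980).

## 3 THE MINIMAX RISK UNDER A BUDGET

### 3.1 Optimal value

Define
$$G(a,\lambda)=a\left(1-\frac{N\lambda}{K-1+\varepsilon+a}\right),$$
$$V(\rho)=\varepsilon+\sup\big\{G(a,\lambda):\ 0<\lambda\le a\le1-\varepsilon,\ \ \mathrm{kl}(a\|\lambda)\le\rho\big\}.\tag{2}$$

**Theorem 3.1 (Minimax Risk).** *For all $n,m,K,N,\varepsilon$, we have $\mathcal R\le V(\rho)$. For every $\gamma>0$ there is a constant $A$, depending only on $\gamma$, such that*
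$$m\ge(2nN)^A\quad\Longrightarrow\quad\mathcal R\ge(1-\gamma)V(\rho).$$
*The lower bound holds even with a single prompt.*

The proof is in Appendix A. Three comments help to read the formula:

- The parameters describe the hardest instance. The good model favors a region that looks to the learner like one of $1/\lambda$ equally plausible regions. The data fall there with probability $a$. The constraint $n\,\mathrm{kl}(a\|\lambda)\le\log m$ prevents the learner from identifying it.
- The measure $KQ_i$ spends mass $1-\varepsilon-a$ outside this region, which leaves $K-1+\varepsilon+a$ inside. The learner can afford only $N\lambda$ there. The ratio of these masses is the fraction of $a$ that it covers.
- For $K=N=1$, Pinsker's inequality gives $V(\rho)\le2\varepsilon+\sqrt{\rho/2}$, in agreement with the known factor $2$.

### 3.2 The price of misspecification

Let
$$\psi=\frac{\rho}{\log(1+\rho N/K)},\qquad\text{so that}\qquad \frac KN\le\psi\le\frac KN+\frac\rho2 .$$

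**Corollary 3.2 (Irreducible Error and Rate).** *Let $\varepsilon=0$ and $N\ge K>1$.*

*(a) As $\rho\to0$, $V(\rho)$ decreases to*
$$V(0)=(K-1)\big(\sqrt N-\sqrt{N-1}\big)^2\ \ge\ \frac{K-1}{4N}.$$
*Moreover, $\mathcal R\ge V(0)-\sqrt{K/(2Nm)}$ for every $n$ and $m$.*

*(b) If $K\ge2$, then $\frac18\min(1,\psi)\le V(\rho)\le\min(1,2\psi)$.*

At $N=K$, the worst-case error is thus about $1/4$ for large $K$, even though one candidate has error zero. With enough data, error $\alpha$ is reached at a budget of about $(K-1)/(4\alpha)$, and no smaller budget suffices.

## 4 TRAINING FOR A BUDGET

### 4.1 A nearly optimal mixture

The learner in Theorem 3.1 comes from a minimax argument and is not efficient. The following one needs only the $nm$ likelihoods $q_i(Z_t)$. Sampling from its output takes one call to one candidate.

> **Algorithm 1** (averaged Soft-Bayes, step size $\eta\in(0,1)$)
>
> 1. Set $w_{1,i}=1/m$.
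> 2. For $t=1,\dots,n$, let $\widehat Q_t=\sum_iw_{t,i}Q_i$ and
> $$w_{t+1,i}=w_{t,i}\Big(1-\eta+\eta\,\frac{q_i(Z_t)}{\widehat q_t(Z_t)}\Big).$$
> If $\widehat q_t(Z_t)=0$, leave the weights unchanged.
> 3. Return $\widehat Q=\frac1n\sum_{t=1}^n\widehat Q_t$.

**Theorem 4.1 (Optimality of Mixtures).**

*(a) Let $K>1$, and let $(a_*,\lambda_*)$ maximize $a(1-N\lambda/K)$ under the constraints in (2). With $\eta=(a_*-\lambda_*)/(1-\lambda_*)$, every admissible $(\mu,P)$ satisfies*
$$\mathbb E\,\mathcal E_N(\widehat Q)\le\varepsilon+\frac K{K-1}\big(V(\rho)-\varepsilon\big).$$

*(b) With $\eta=\rho/(1+\rho)$, for every $(\mu,P)$ and all $K,N\ge1$,*
$$\mathbb E\,\mathrm{Cov}_N(\widehat Q)\le\min_i\mathrm{Cov}_K(Q_i)+2\psi.$$
*For each $K,N$, with probability at least $1-\delta$,*
$$\mathrm{Cov}_N(\widehat Q)\le\min_i\mathrm{Cov}_K(Q_i)+16\psi+\frac{4\log(1/\delta)}n.$$
*Both bounds also hold with $\mathcal E$ in place of $\mathrm{Cov}$.*

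Compared with (1), part (b) has a linear budget term, leading constant one, and a step size that does not depend on either budget. Its rate is also optimal for the coverage profile, in the range of Theorem 3.1 and Corollary 3.2(b). Indeed, $\mathrm{Cov}_N\ge\mathcal E_N$, and $\mathrm{Cov}_K$ vanishes exactly when $\mathcal E_K$ does.

### 4.2 The number of models in the mixture

Let $\mathcal R_k$ be the minimax risk when $\widehat Q$ must be a mixture of at most $k$ candidates.

**Theorem 4.2 (Ensemble Size).** *Let $N\ge K\ge2$ and*
$$\Phi=\frac KN+\min\Big(\frac1k,\frac{K^2}N\Big).$$
*There is a universal constant $c$ such that $\mathcal R_k\le c(\varepsilon+\Phi+\rho)$. If $m\ge128N/K$, then $\mathcal R_k\ge\Phi/c$ for every $n$, already for $\varepsilon=0$.*

To reach a small error $\alpha$, one must either keep order $1/\alpha$ models or pay a budget of order $K^2/\alpha$. For example, take $K=100$, $\varepsilon=0$ and unlimited data. Mixtures approach error $0.01$ at $N=2{,}500$, whereas selecting one model requires $N>240{,}000$. These values follow from (9) and (11) below.

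## 5 CONCLUSION AND FUTURE WORKS

We have determined the minimax error of a learned proposal after optimal filtering, for large finite classes. Misspecification costs a budget linear in $K$ for mixtures and quadratic in $K$ for model selection.

Our exact constant concerns the expectation of $\mathcal E_N$. For the coverage profile and for small ensembles, the results are sharp only up to universal factors. It also remains open to remove the factor $K/(K-1)$ efficiently, which matters when $K$ is close to one.

# Supplementary Materials

We write $C=N/K$ and, once $a$ is fixed, $K'=K-1+\varepsilon+a$. For $t\in(0,1]$,
$$\mathrm{kl}(ta\|t\lambda)\le t\,\mathrm{kl}(a\|\lambda),\qquad G(ta,t\lambda)\ge t\,G(a,\lambda).\tag{3}$$
The first inequality is joint convexity. The second follows from $K-1+\varepsilon+ta\ge tK'$. Letting $a=\lambda\to0$ in (2) shows that $V\ge\varepsilon$.

## A Proofs for Section 3

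### A.1 Proof for Theorem 3.1: upper bound

**Reduction to a prior.** Fix the spaces and the candidates. Deterministic learners form a compact convex subset of a Euclidean space, on which the risk is convex and continuous. The Bayes risk is linear in the prior. By the minimax theorem (Fan, 1953), it suffices to find a learner with Bayes risk at most $V(\rho)$ for each finitely supported prior on admissible pairs.

Draw $(\mu,P)$ from such a prior, and let $\theta$ be the first index with $\mathcal E_K(Q_\theta)\le\varepsilon$. Let $\widehat Q_t(\cdot|x)$ be the conditional law of $Y_t$ given $Z_{<t}$ and $X_t=x$. The learner returns $\frac1n\sum_t\widehat Q_t$.

Draw $t$ uniformly from $\{1,\dots,n\}$ and put $H=(t,Z_{<t},X_t)$. Below, all models are evaluated at $X_t$, and $\bar q(y)=\Pr(Y_t=y\mid H)$. By convexity, the Bayes risk is at most
$$L=1-\mathbb E\sum_y\min\big(p(y),N\bar q(y)\big).$$

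**Reduction to three random variables.** Let $p'=s\min(p,Kq_\theta)$, with the constant $s\in(0,1]$ chosen so that $\mathbb E\sum_yp'(y)=1-\varepsilon$. Wherever $q_\theta>0$,
$$\min(p,N\bar q)\ge p'\min\Big(1,\frac{N\bar q}{Kq_\theta}\Big).\tag{4}$$
Let $\mathbb E_0$ denote expectation when $(H,\theta)$ keeps its law and $Y$ is drawn from $\bar q$, independently of $\theta$ given $H$. Define, at $y=Y$,
$$u=\frac{Kq_\theta(y)}{\bar q(y)},\qquad v=\frac{\mathbb E[p(y)\mid H,\theta]}{\bar q(y)},\qquad w=\frac{\mathbb E[p'(y)\mid H,\theta]}{\bar q(y)}.$$
Almost surely, $p$ vanishes wherever $\bar q$ does. Hence
$$0\le w\le\min(u,v),\qquad \mathbb E_0u\le K,\qquad\mathbb E_0v=1,\qquad\mathbb E_0w=1-\varepsilon.$$
The chain rule for mutual information gives
$$\mathbb E_0[v\log v]=I(\theta;Y_t\mid H)\le\frac1n\sum_{j=1}^nI(\theta;Z_j\mid Z_{<j})\le\rho.$$
Taking conditional expectations given $(H,\theta)$ in (4) yields
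$$L\le\varepsilon+\mathbb E_0\big[w(1-N/u);\,u>N\big].$$

**Reduction to two numbers.** Put $\tau=\mathbf 1\{u>N\}\,w/v\in[0,1]$, with $\tau=0$ when $v=0$. Let $a=\mathbb E_0[\tau v]\le1-\varepsilon$. If $a=0$, then $L\le\varepsilon$ and we are done. Otherwise define
$$\lambda=\frac{(\mathbb E_0[\tau\sqrt v])^2}{a}.$$
By Cauchy–Schwarz, $0<\lambda\le\mathbb E_0\tau$. Since $u\ge w$,
$$\mathbb E_0[\tau u]\le K-\mathbb E_0[w;\,u\le N]=K-(1-\varepsilon-a)=K'.$$
A second use of Cauchy–Schwarz gives $\mathbb E_0[\tau v/u;\,u>N]\ge a\lambda/K'$. Therefore $L\le\varepsilon+G(a,\lambda)$.

It remains to check the entropy constraint. Jensen's inequality, under the probability with density $\tau v/a$, gives
$$\mathbb E_0[\tau v\log v]\ge-2a\log\frac{\mathbb E_0[\tau\sqrt v]}a=a\log\frac a\lambda.$$
The log-sum inequality gives
$$\mathbb E_0[(1-\tau)v\log v]\ge(1-a)\log\frac{1-a}{1-\mathbb E_0\tau}\ge(1-a)\log\frac{1-a}{1-\lambda},$$
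where all terms are zero if $a=1$. Adding the two bounds shows that $\mathrm{kl}(a\|\lambda)\le\rho$. If $\lambda>a$, replacing $\lambda$ by $a$ increases $G$ and keeps this constraint. Thus $L\le V(\rho)$. ∎

### A.2 A family of hard instances

Fix $0<\lambda\le a\le1-\varepsilon$ with $a<1$. Let $\nu$ be a probability with full support on a finite set $\mathcal B$, and let $S_1,\dots,S_m\subset\mathcal B$ satisfy $\nu(S_i)=\lambda$. Let $\nu_i$ have $\nu$-density $a/\lambda$ on $S_i$ and $(1-a)/(1-\lambda)$ elsewhere.

There is one prompt. For a large integer $T$, responses are triples $(b,g,s)\in\mathcal B\times\mathbb Z_T\times\mathbb Z_T$. We call $g$ the group. Densities are taken with respect to $\bar\nu=\nu\otimes\mathrm{unif}\otimes\mathrm{unif}$. The candidates are given by
$$Kq_i=\frac{K'}\lambda\ \text{ if }b\in S_i,\qquad Kq_i=\frac{1-\varepsilon-a}{1-\lambda}\ \text{ otherwise}.$$
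Each $q_i$ integrates to one. For a distribution $Q$ with density $h/N$, put
$$F_i(Q)=a-\frac a{K'}\int_{b\in S_i}\min\Big(h,\frac{K'}\lambda\Big)\,d\bar\nu\ \in[0,a].$$

**Lemma A.1.** *The worst-case risk of any learner on this class is at least*
$$\varepsilon+\mathbb E\,F_\theta(\widehat Q)-\frac{n^2+n+N}T,$$
*where $\theta$ is uniform and the sample is drawn from $\nu_\theta\otimes\mathrm{unif}\otimes\mathrm{unif}$.*

*Proof.* Draw $\theta$ and independent uniform shifts $\sigma_g\in\mathbb Z_T$. The target $P$ draws $b\sim\nu_\theta$ and a uniform group $g$, and then draws $s$ as follows.

- If $b\in S_\theta$, then $s-\sigma_g$ is uniform on $\{1,\dots,\lceil Ta/K'\rceil\}$.
- Otherwise $s=\sigma_g$ with probability $\varepsilon/(1-a)$, and $s$ is uniform with the remaining probability.

In the first region $p\le K'/\lambda=Kq_\theta$. In the second, $P$ equals $KQ_\theta$ plus a measure of mass $\varepsilon$ on $\{s=\sigma_g\}$. So $P$ is admissible.

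Condition on $\theta$, the sample and $\widehat Q$, and let $h=N\widehat q$. The visited groups carry $P$-mass at most $n/T$, and the other shifts are still uniform. At a point of an unvisited group,
$$\mathbb E\min(p,h)\le\frac hT+\begin{cases}\frac a{K'}\min(h,K'/\lambda),&b\in S_\theta,\\[2pt] \frac{1-\varepsilon-a}{1-\lambda},&b\notin S_\theta.\end{cases}$$
Since $\mathcal E_N(\widehat Q)=1-\int\min(p,h)\,d\bar\nu$, the conditional risk is at least $\varepsilon+F_\theta(\widehat Q)-(n+N)/T$.

The sampled groups are distinct with probability at least $1-n^2/T$. In that case the sampled values of $s$ are independent and uniform given $\theta$ and all the $b$'s and $g$'s. The law of $\theta$ and the sample is therefore within $n^2/T$, in total variation, of the law in the statement. ∎

### A.3 Proof for Theorem 3.1: lower bound

**A general inequality.** Take $\mathcal B=\{0,1\}^m$, $\nu=\mathrm{Bernoulli}(\lambda)^{\otimes m}$ and $S_i=\{b:b_i=1\}$. Let $L_i$ be the product of $d\nu_i/d\nu$ over the sample. For $M\ge1$, define
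$$\pi_i=\frac{L_i\mathbf 1\{L_i\le M\}}m,\qquad W=\sum_i\pi_i.$$
Write $\mathbb E_{\bar\nu}$ for expectation when the sample comes from $\bar\nu$. Since $F_i\ge0$,
$$\mathbb E\,F_\theta(\widehat Q)\ge\mathbb E_{\bar\nu}\sum_i\pi_iF_i(\widehat Q).$$

Fix the sample and $\widehat Q$. Under $\nu$, the function $\pi(b)=\sum_i\pi_ib_i$ has mean $\lambda W$ and variance at most $\lambda\sum_i\pi_i^2\le\lambda WM/m$. Moreover,
$$\min(h,K'/\lambda)\,\pi(b)\le h\lambda W+\frac{K'}\lambda|\pi(b)-\lambda W|.$$
Integrating and using $\int h\,d\bar\nu=N$ gives
$$\sum_i\pi_iF_i(\widehat Q)\ge W\,G(a,\lambda)-a\sqrt{\frac{WM}{\lambda m}}.$$
Now $\mathbb E_{\bar\nu}W=\Pr_{\nu_1}(L_1\le M)\le1$. Letting $T\to\infty$ in Lemma A.1 yields
$$\mathcal R\ge\varepsilon+G(a,\lambda)\Pr\nolimits_{\nu_1}(L_1\le M)-a\sqrt{\frac M{\lambda m}}.\tag{5}$$

**Choice of parameters.** Let $\gamma\in(0,1/4)$, and let $(a_0,\lambda_0)$ be feasible in (2) with $G_0=G(a_0,\lambda_0)>0$. Set
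$$a=(1-\gamma)a_0,\qquad\lambda=\max\{(1-\gamma)\lambda_0,\ \gamma a/N\}\le a,\qquad M=m^{1-\gamma/2}.$$
The function $\mathrm{kl}(a\|\cdot)$ decreases on $(0,a]$, so (3) gives $\mathrm{kl}(a\|\lambda)\le(1-\gamma)\rho$. We also have $G(a,\lambda)\ge(1-\gamma)^2G_0$. This follows from (3) if $\lambda=(1-\gamma)\lambda_0$, and from $N\lambda/K'\le\gamma$ and $a_0\ge G_0$ otherwise.

Under $\nu_1$, $\log L_1$ is a sum of $n$ independent copies of a variable $\xi\le B:=\log(N/\gamma)$, with $\mathbb E\xi=\mathrm{kl}(a\|\lambda)$ and $\mathbb Ee^{-\xi}=1$. For $\xi\le B$,
$$\xi^2\le(2+B)(e^{-\xi}-1+\xi).$$
For $\xi\le0$ this is Taylor's formula, and for $\xi\ge0$ it follows from $e^{-\xi}\ge(2-\xi)/(2+\xi)$. Thus $\log L_1$ has mean at most $(1-\gamma)\log m$ and variance at most $(2+B)\log m$. Chebyshev's inequality and $\lambda\ge\gamma a/N$ give
$$\Pr\nolimits_{\nu_1}(L_1>M)\le\frac{4(2+B)}{\gamma^2\log m},\qquad a\sqrt{\frac M{\lambda m}}\le\sqrt{\frac N\gamma}\,m^{-\gamma/4}.$$
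If $m\ge(2nN)^A$ with $A=A(\gamma)\ge1$ large enough, these quantities are at most $\gamma$ and $\gamma/(2n)$, respectively.

**Conclusion.** The pair $a_1=\min(1-\varepsilon,1/n)$, $\lambda_1=a_1/(2N)$ is feasible, because $\mathrm{kl}(a_1\|\lambda_1)\le a_1\log(2N)\le\rho$. It has $G\ge a_1/2>0$, so $V(\rho)\ge1/(2n)$. Taking the supremum over $(a_0,\lambda_0)$ in (5) gives
$$\mathcal R\ge\varepsilon+(1-\gamma)^3\big(V(\rho)-\varepsilon\big)-\gamma V(\rho)\ge(1-4\gamma)V(\rho).$$
Rescaling $\gamma$ completes the proof. ∎

### A.4 Proof for Corollary 3.2

(a) At $\rho=0$ we have $\lambda=a$. With $z=K-1+a$,
$$G(a,a)=(2N-1)(K-1)-(N-1)z-\frac{N(K-1)^2}z.$$
The maximum is the stated value, attained at
$$a=(K-1)\Big(\sqrt{\tfrac N{N-1}}-1\Big)\le\frac{K-1}{2(N-1)}\le\frac K{2N}.$$
Pinsker's inequality gives $V(\rho)\le V(0)+N\sqrt{\rho/2}$, which proves convergence. For the lower bound, apply (5) with this $a$, $\lambda=a$ and $M=1$, noting that $L_1=1$.

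(b) For $\eta\in[0,1)$, Gibbs' inequality gives
$$\mathrm{kl}(a\|\lambda)\ge a\log(1-\eta+\eta/\lambda)+(1-a)\log(1-\eta),\tag{6}$$
with equality when $\eta=(a-\lambda)/(1-\lambda)$. A feasible pair with $G>0$ has $\lambda<1/C$. Taking $\eta=\rho/(1+\rho)$ in (6) gives $a\log(1+\rho C)\le\rho+\log(1+\rho)\le2\rho$. Hence $G\le a\le\min(1,2\psi)$.

Conversely, take $\lambda=1/(4C)$ and $a=\min(1,\psi)/4\ge\lambda$. Then
$$\mathrm{kl}(a\|\lambda)\le a\log(C\psi)\le a\log(1+\rho C)\le\rho,$$
and $K\ge2$ gives $G\ge a/2$. ∎

## B Proofs for Section 4

### B.1 Proof for Theorem 4.1

Fix a candidate $i$. Put $r_t=q_i/\widehat q_t$ and $r=q_i/\widehat q$, both zero where $q_i=0$. The weights stay positive and sum to one. Since $w_{1,i}=1/m$ and $w_{n+1,i}\le1$,
$$\sum_{t=1}^n\log\big(1-\eta+\eta r_t(Z_t)\big)\le\log m.\tag{7}$$
A skipped update only adds a negative term to the left side.

The function $\varphi(s)=\log(1-\eta+\eta/s)$ is convex and strictly decreasing, and $Z_t$ is independent of $\widehat Q_t$. For a fresh example $Z$, Jensen's inequality therefore gives
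$$\mathbb E\log\big(1-\eta+\eta r(Z)\big)\le\rho.\tag{8}$$

**(a)** We first check that the step size lies in $(0,1)$. Adding $(0,0)$ makes the feasible set compact, and $a(1-C\lambda)$ is positive for small $a=\lambda$. So a maximizer exists. Decreasing $\lambda$ increases the objective, so $\mathrm{kl}(a_*\|\lambda_*)=\rho$ and $0<\lambda_*<a_*$.

Also $a_*<1$. Otherwise, move to $(1-t,\lambda_*-t/C)$. For small $t>0$ this increases the objective and changes $\mathrm{kl}$ by $t\log t+O(t)<0$, a contradiction.

Choose $i$ with $\mathcal E_K(Q_i)\le\varepsilon$. Let $D=s\min(1,Kq_i/p)$, with $s\in(0,1]$ such that $\mathbb ED(Z)=1-\varepsilon$. Put
$$a=\mathbb E[D;\,r>C]\le1-\varepsilon,\qquad b=\mathbb E[D/r;\,r>C].$$
As in (4), $\mathbb E\,\mathcal E_N(\widehat Q)\le\varepsilon+a-Cb$. We may assume $a>0$. Apply Jensen's inequality to the part of (8) weighted by $D\mathbf 1\{r>C\}$, and use $r\ge0$ on the rest. This gives
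$$g(a,b):=a\,\varphi(b/a)+(1-a)\log(1-\eta)\le\rho.$$

The function $g$ is jointly convex, being a perspective plus an affine function. Let $b_*=a_*\lambda_*$. By (6), $g(a',b')\le\mathrm{kl}(a'\|b'/a')$ near $(a_*,b_*)$, and both sides equal $\rho$ at that point. They therefore have the same gradient there.

Suppose that $a-Cb>a_*-Cb_*$. Increase $b$ slightly, so that this inequality persists and $g(a,b)<\rho$. By convexity, $g$ has a negative derivative at $(a_*,b_*)$ in the direction of $(a,b)$, and hence so does $\mathrm{kl}$. A small step in this direction is feasible and improves the objective, a contradiction. Thus
$$\mathbb E\,\mathcal E_N(\widehat Q)\le\varepsilon+a_*(1-C\lambda_*).\tag{9}$$

Finally, let $t=(K-1)/K$. By (3), $(ta_*,t\lambda_*)$ is feasible in (2). Its denominator in $G$ is at least $K-1$, so $V(\rho)-\varepsilon\ge ta_*(1-C\lambda_*)$. This proves (a).

**(b)** Where $r\le C$ we have $N\widehat q\ge Kq_i$. Hence
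$$\mathrm{Cov}_N(\widehat Q)\le\mathrm{Cov}_K(Q_i)+P(r>C),\qquad\mathcal E_N(\widehat Q)\le\mathcal E_K(Q_i)+P(r>C).\tag{10}$$
For $\eta=\rho/(1+\rho)$, (8) gives $\mathbb E\log(1+\rho r(Z))\le2\rho$. Markov's inequality yields $\mathbb E\,P(r>C)\le2\psi$.

For the deviation bound, let $B_t=\mathbf 1\{r_t(Z_t)>C/2\}$, with conditional mean $\beta_t=P(r_t>C/2)$. By (7),
$$\sum_tB_t\le\frac{2n\rho}{\log(1+\rho C/2)}\le4n\psi.$$
Since $\mathbb E[e^{-B_t}\mid Z_{<t}]\le e^{-\beta_t/2}$, we have $\mathbb E\exp\sum_t(\beta_t/2-B_t)\le1$. With probability at least $1-\delta$, it follows that $\sum_t\beta_t\le8n\psi+2\log(1/\delta)$.

If $r(z)>C$, then $r_t(z)>C/2$ for at least half of the indices $t$. So $P(r>C)\le\frac2n\sum_t\beta_t$, and (10) concludes the proof. ∎

### B.2 Proof for Theorem 4.2

Fix $i$ with $\mathcal E_K(Q_i)\le\varepsilon$. Inequality (10) holds for any output, so the upper bound reduces to bounding $P(q_i>C\widehat q)$. We give two learners and use the one with the better guarantee.

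**One model.** This is the tournament of Chen et al. (2025). Let $A_{jl}=\{q_j>Cq_l\}$, let $P_n$ be the empirical law, and choose $\hat l$ minimizing $\max_jP_n(A_{jl})$.

Let $\Delta$ be the maximum of the $2m^2$ variables $(P-2P_n)(A_{jl})$ and $(P_n-2P)(A_{jl})$. Each such variable $U$ satisfies $\mathbb Ee^{nU/2}\le1$, by the binomial moment generating function. Hence $\mathbb E\Delta\le2\log(2m^2)/n\le6\rho$. Also $P(A_{ji})\le\varepsilon+KQ_i(A_{ji})\le\varepsilon+K/C$. Therefore
$$P(A_{i\hat l})\le2\max_jP_n(A_{ji})+\Delta\le4(\varepsilon+K^2/N)+3\Delta.$$

**A committee.** We use an online form of the stable lotteries of Cheng et al. (2019). Let $\ell=\min(k,\lfloor C\rfloor)$. Starting from uniform weights, set
$$\chi_{t,j}(z)=\Big(\sum_lw_{t,l}\mathbf 1\{q_l(z)<q_j(z)\}\Big)^{\ell},\qquad w_{t+1,j}\propto w_{t,j}\big(1+\chi_{t,j}(Z_t)\big).$$
The average $\sum_jw_{t,j}\chi_{t,j}(z)$ is the probability that the first of $\ell+1$ independent draws from $w_t$ has strictly the largest likelihood at $z$. It is at most $1/(\ell+1)$. Since $w_{n+1,i}\le1$ and $\log(1+\chi)\ge\chi\log2$ on $[0,1]$,
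$$\frac1n\sum_t\chi_{t,i}(Z_t)\le\frac{\rho+1/(\ell+1)}{\log2}.$$

Choose $t$ uniformly, draw $\ell$ candidates independently from $w_t$, and return their uniform mixture. The event $q_i(z)>C\widehat q(z)$ requires $q_i(z)$ to exceed all $\ell$ likelihoods, which has probability $\chi_{t,i}(z)$. As $Z_t$ is independent of $w_t$,
$$\mathbb E\,P(q_i>C\widehat q)\le\frac{\rho+1/k+K/N}{\log2}.$$

**Lower bound.** Let $\varepsilon=0$. For $m\ge128C$, Corollary 3.2(a) gives $\mathcal R_k\ge\mathcal R\ge K/(16N)$. This suffices if $k>C$, since then $\Phi\le2K/N$.

Otherwise, take an integer $J$ with $k<J\le m$. Apply Lemma A.1 with $J$ candidates, $\nu$ uniform on $\{1,\dots,J\}$, $S_j=\{j\}$ and $a=\lambda=1/J$. Candidates can be repeated to obtain a class of size $m$.

The sample in the lemma is independent of $\theta$, so the output omits $Q_\theta$ with probability at least $1-k/J$. Every other candidate has density $1/K$ on $S_\theta$, so in that case $h=N/K$ there. Letting $T\to\infty$ gives
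$$\mathcal R_k\ge\Big(1-\frac kJ\Big)\frac1J\Big(1-\frac N{K(K-1)J}\Big)_+.\tag{11}$$
Choose $J=\lceil\max(2k,4N/K^2)\rceil\le\lceil 2C\rceil\le m$. Both brackets are then at least $1/2$, and
$$\mathcal R_k\ge\frac1{4J}\ge\frac1{24}\min\Big(\frac1k,\frac{K^2}N\Big).$$
Together with $\mathcal R_k\ge K/(16N)$, this proves the theorem. ∎
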